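# Feature Holonomy: Federated Averaging Can Fail Completely near Every Separable Dataset, and Feature Anchors Restore Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature inconsistency and classifier divergence are believed to reinforce each other in federated learning. We prove that this *vicious cycle* can destroy learning even when the clients agree on every label and have almost the same data. Consider a linear feature extractor and a linear classifier trained with cross-entropy. Take any separable dataset with at least three classes and more input dimensions than classes, and any target classifier. We add an arbitrarily small mass of correctly labeled samples at eight clients and choose a local training time. Then, in every round of FedAvg, each local model classifies all the data correctly, while the global model is arbitrarily close in direction to the target. In particular, the global model can misclassify every sample forever. One construction works for all widths and all initializations within prescribed spectral bounds. The cause is holonomy: local training rotates the feature space by an amount that depends on the path taken. We also prove that feature anchors give global convergence under arbitrary heterogeneity and arbitrarily long local training. Exact classifier calibration suffices on all separable data. When the anchors can be fitted, the two FedFA penalties suffice once the product of their weights exceeds a logarithmic threshold.

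## I. Introduction

In federated averaging (FedAvg) [2], clients train copies of a model on their own data and a server averages the weights. The accepted reason that heterogeneous data hurt this procedure is that local objectives have different minimizers. An expressive model, however, can fit all clients at once, and then that explanation no longer applies.

Zhou, Zhang and Tsang [1] proposed another reason. They argued that diverging classifiers and inconsistent features feed each other in a *vicious cycle*. Their method FedFA ties both to shared feature anchors, with the aim of creating a *virtuous cycle*. Their analysis compares single updates and bounds gradient norms, which leaves two questions open. Can the cycle prevent learning when a perfect common model exists and centralized training finds one? Can anchors guarantee learning?

We answer both questions affirmatively for a linear extractor followed by a linear classifier. The weights of this model are not determined by its predictions, since the features and the classifier can be rotated together. We show that gradient training produces such rotations even from a shared starting point. Small loops in the direction of the predictor accumulate into a large rotation, much as a falling cat turns by changing its shape. Rare samples can dictate these loops. The rotated models cancel at the server, and what remains can be prescribed freely.

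The contributions are the following.

- **Complete failure is dense.** Near every separable multiclass dataset there is a federation on which all local models are perfect and FedAvg stays forever near any prescribed classifier (Theorem 1). Width does not help.
- **Rare samples steer training.** Correctly labeled samples of vanishing mass make cross-entropy training follow any path whose velocity lies in a fixed cone (Lemmas 2 and 3).
- **Anchors give global convergence.** The loss of the global model decays as $\tilde O(1/T)$ on average over $T$ rounds, with no bound on heterogeneity (Theorem 2).

Section II discusses earlier work and Section III sets up the model. Sections IV and V treat the two cycles, and Section VI states the limits of the results. All proofs are in the Appendix.

## II. Related Works

*1) Failure under conflicting objectives:* Local updates bias the fixed point of FedAvg when the clients have different minimizers [3], [4]. For two-factor models with conflicting client tasks, [5] shows that local updates can still learn a shared representation, and [6] studies the discrepancy from pooled training. In Theorem 1 the tasks do not conflict, and the error is nevertheless 100%.

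*2) Convergence when clients share a solution:* Local gradient methods converge for convex models that interpolate or separate the data [7], [8]. They also converge for wide networks in the kernel regime with short local training [9], [10], where width removes the effect of heterogeneity. Experiments indicate that nonconvexity is an obstacle in its own right [11]. Theorem 1 shows that separability, width and similarity of the clients together do not guarantee learning under long local training.

*3) Aligning features and classifiers:* Rotational misalignment has been identified as a source of aggregation error [12]. It is excluded in [13] by having each client return the optimal head closest to the broadcast one. We prove that gradient flow itself can create the largest possible misalignment in every round. Freezing the classifier [14], [15] is a relative of the exact calibration in Theorem 2(a). We know of no earlier global convergence result for the two penalties of FedFA.

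*4) Dynamics of linear networks:* The conservation law in Lemma 1 and its use in proving convergence are known [16]–[18]. Gunasekar et al. [19] observed that noncommuting gradients give a factorized model great freedom if the residuals are treated as arbitrary controls. The associated Lie algebra is studied in [20]. We must generate such controls from a fixed, correctly labeled dataset and then close the loop through the server. We use the smoothed margin of [21] as a clock, and we borrow the monotonicity argument for Moreau's sweeping process [23]. Limit paths of logistic regression at large scale appear in [22].

## III. Preliminaries and Problem Formulation

### A. Terminology

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. A *dataset* is a finitely supported distribution of pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in[C]$.

Softmax ignores the mean of the $C$ classifier rows, and training never changes that mean, so we remove it. Put $p=C-1$. Let $v_c\in\mathbb R^p$ be the coordinates of $e_c-\mathbf 1/C$ in an orthonormal basis of $\mathbf 1^\perp$. A model of width $k$ has a *feature extractor* $\theta\in\mathbb R^{k\times d}$ and a *classifier* $\phi\in\mathbb R^{p\times k}$. Its *predictor* is $M=\phi\theta$, its logits are $v_c^\top Mx$, and its loss is

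$$L(M)=\mathbb E\,\ell(Mx,y),\qquad \ell(z,y)=\log\Big(1+\sum_{c\ne y}e^{-(v_y-v_c)^\top z}\Big).$$

Let $j$ index the pairs formed by a sample $(x,y)$ and a class $c\neq y$. Each pair has a *margin matrix* $A_j=(v_y-v_c)x^\top$ and a margin $m_j=\langle A_j,M\rangle$. We say that $M$ *separates* the dataset if all margins are positive. If $\pi_j$ and $\ell_j$ are the mass and loss of the sample, then

$$-\nabla L(M)=\sum_j w_jA_j,\qquad w_j=\pi_je^{-m_j-\ell_j},\qquad w:=\sum_jw_j=\mathbb E[1-e^{-\ell}].\tag{1}$$

### B. Federated learning

Stack the weights, and define

$$Z=\begin{pmatrix}\phi\\ \theta^\top\end{pmatrix},\qquad S(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_p&0\\0&-I_d\end{pmatrix}.$$

Gradient flow is $\dot Z=S(G)Z$ with $G=-\nabla L(M)$. In round $r$, client $i$ runs this flow on its dataset $\mathcal D_i$ for time $\tau$, starting from $Z^{(r-1)}$, and obtains the local model $Z_i^{(r)}$. The global model $Z^{(r)}$ is the average of the local models.

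We write $M(Z)$ for the predictor of $Z$, and $Q(Z)=Z^\top JZ=\phi^\top\phi-\theta\theta^\top$ for its imbalance. We also use

$$K_ZG=\phi\phi^\top G+G\theta^\top\theta,\qquad K_MG=(MM^\top)^{1/2}G+G(M^\top M)^{1/2},$$

$$\Sigma_M=\begin{pmatrix}(MM^\top)^{1/2}&M\\M^\top&(M^\top M)^{1/2}\end{pmatrix}.$$

The symmetric operator $K_M$ is positive definite when $M$ has rank $p$.

**Lemma 1.** (*Basic identities.* See proof in Appendix A.) *Along any curve $\dot Z=S(G)Z$, the matrix $Q$ is constant and $\dot M=K_ZG$. For every $Z$,*

$$\phi\phi^\top\succeq\lambda_p(Q)I,\qquad \|ZZ^\top-\Sigma_M\|_2\le\|Q\|_2,\qquad\|K_Z-K_M\|_2\le2\|Q\|_2,\tag{2}$$

*where $\lambda_p$ is the $p$-th largest eigenvalue. Two such curves satisfy*

$$\tfrac12\tfrac{d}{dt}\|\tilde Z-Z\|^2\le\langle\tilde G-G,\tilde M-M\rangle+\tfrac12\|\tilde G+G\|\,\|\tilde Z-Z\|^2.\tag{3}$$

### C. Initialization and data heterogeneity

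Fix $\varepsilon\in(0,1)$. Over all widths $k\ge p$, let

$$\mathcal S(b)=\{Z:\ \lambda_p(Q(Z))\ge\varepsilon,\ \ \|Z\|_2^2\le b\}.$$

The set $\mathcal S(1/\varepsilon)$ contains every $Z$ whose Gram matrix $\Sigma=ZZ^\top$ satisfies $\varepsilon I\preceq\Sigma\preceq I/\varepsilon$. Indeed, $Q$ has the same nonzero eigenvalues as $\Sigma^{1/2}J\Sigma^{1/2}$, and $p$ of these are at least $\varepsilon$.

Thus independent $N(0,1/k)$ weights, the feature-learning scaling, lie in $\mathcal S(1/\varepsilon)$ with probability tending to one as $k\to\infty$. At a fixed width $k\ge p+d$, the same holds for any initialization with a density as $\varepsilon\to0$.

We measure heterogeneity by the total variation distance $\mathrm{TV}$. The clients in Section IV share one labeling rule, so they exhibit feature distribution skew in the sense of [1].

## IV. Motivation: The Vicious Cycle Can Select Any Classifier

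### A. Main result

**Theorem 1.** (*Complete and permanent failure of FedAvg.* See proof in Appendix E.) *Let $C\ge3$ and $d>C$. Let $\mathcal D$ be any dataset separated by a matrix $M_*$ of rank $p$. Let $H\in\mathbb R^{p\times d}$ be any nonzero matrix, and let $\varepsilon\in(0,1)$. There are datasets $\mathcal D_1,\dots,\mathcal D_8$ and a local time $\tau$ such that:*

*(i) $M_*$ separates every $\mathcal D_i$, $\ \mathrm{TV}(\mathcal D_i,\mathcal D)\le\varepsilon$, and $\mathrm{TV}(\mathcal D_i,\mathcal D_{i'})\le\tau^{-1+\varepsilon}$.*

*Moreover, for every width, every $Z^{(0)}\in\mathcal S(1/\varepsilon)$ and every round $r\ge1$ of FedAvg with equal weights:*

*(ii) Each local model separates all eight datasets and has loss at most $\varepsilon$ on each. Its predictor is within angle $\varepsilon$ of $M_*$.*

*(iii) The global predictor has norm at least $1/\varepsilon$ and is within angle $\varepsilon$ of $H$. If $H=-M_*$, it misclassifies every sample of every client.*

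*(iv) Both layers cancel: $\|\theta^{(r)}\|\le\varepsilon\|\theta_i^{(r)}\|$ and $\|\phi^{(r)}\|\le\varepsilon\|\phi_i^{(r)}\|$ for all $i$.*

*If instead $C\ge3$ is odd and $d=C-1$, the same holds with two clients.*

The rank condition costs nothing, since any separator can be perturbed to have rank $p$. From the same initializations, centralized gradient flow on the pooled data drives the loss to zero, by inequality (7) below. The failure is therefore caused by averaging.

**Corollary 1.** (*Robustness.* See proof in Appendix E.) *The masses in Theorem 1 can be taken rational. The conclusions also hold for $\lfloor\tau/\eta\rfloor$ local gradient steps of any sufficiently small size $\eta$. For $H=-M_*$, the statements about correct and incorrect classification also hold for features $\tanh(\theta x)$, after inputs, initial weights and time are multiplied by $\iota$, $\iota^{-1/2}$ and $\iota^{-1}$, with $\iota>0$ small.*

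### B. Theoretical demonstration

The proof has three parts. First, samples shared by all clients make local training forget the broadcast predictor.

**Lemma 2.** (*Reset.* See proof in Appendix B.) *After $M_*$ is multiplied by a positive number, there are a constant $\kappa_1\ge3$ and a dataset $\mathcal D_0$, separated by $M_*$ and with $\mathrm{TV}(\mathcal D_0,\mathcal D)\le\varepsilon/2$, such that the following holds. If $b\ge1$, $Z(0)\in\mathcal S(b)$ and $\log t\ge\kappa_1b$, then gradient flow on $\mathcal D_0$ satisfies*

$$\|M(t)-(\log t)M_*\|\le\kappa_1\log\log t,\qquad \sup_{t'\le t}\|Z(t')\|^2+\int_0^tw\le\kappa_1\log t .$$

Second, rare samples steer each client. Appendix B specifies a narrow open circular cone $\mathcal U$ around $M_*$, whose members have rank $p$ and separate $\mathcal D_0$. Call a Lipschitz path $M(\sigma)$ *admissible* if it starts at $M_*$ and $M'(\sigma)\in\mathcal U$ almost everywhere. Its *transport* is the final value of the solution of

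$$\Gamma'=S(K_M^{-1}M')\,\Gamma,\qquad\Gamma(0)=I_{p+d}.\tag{4}$$

The transport does not depend on the parametrization of the path.

**Lemma 3.** (*Steering.* See proof in Appendix C.) *There is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and finitely many admissible paths, with transports $\Gamma_i$. For all large $\Lambda$ there are datasets $\mathcal D_i$ and a time $\tau$ satisfying Theorem 1(i), such that every broadcast model $Z\in\mathcal S(\alpha\Lambda)$ has an associated matrix $Z^\circ$ with*

$$\|Z^\circ Z^{\circ\top}-\Sigma_{M_*}\|_2\le2\alpha,\qquad\|Q(Z^\circ)\|_2\le\alpha,\qquad\|\Lambda^{-1/2}Z_i-\Gamma_iZ^\circ\|\le\kappa_2\alpha\ \text{ for all }i.$$

*Here $Z_i$ is the local model of client $i$, and $\kappa_2$ depends on the paths only through a bound on their lengths. The samples of $\mathcal D_i$ are positive multiples of samples of $\mathcal D_0$, and only their masses depend on $\Lambda$.*

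Third, we choose paths whose transports cancel. Put

$$D=(M_*M_*^\top)^{1/4},\qquad \Pi=D^{-2}M_*,\qquad Z_*=\begin{pmatrix}D\\ \Pi^\top D\end{pmatrix},\qquad \mathcal N=\{0\}\times\ker M_*.$$

Then $Z_*Z_*^\top=\Sigma_{M_*}$ and $Q(Z_*)=0$.

**Lemma 4.** (*Holonomy.* See proof in Appendix D.) *There are $\bar\sigma>0$, rotations $R_i\in SO(p)$, and a matrix $Y\in\mathbb R^{(p+d)\times p}$ with $Q(Y)\succ0$ and $M(Y)$ a positive multiple of $H$, such that the following holds. For all small $s>0$ there are eight admissible paths, of length bounded uniformly in $s$, whose transports $\Gamma_i$ and mean transport $\bar\Gamma$ satisfy, as $s\to0$,*

$$\Gamma_iZ_*=e^{\bar\sigma}Z_*R_i+O(s),\qquad\bar\Gamma Z_*=sY+O(s^2),\qquad\bar\Gamma|_{\mathcal N}\to0 .$$

**Observation 1.** (*The vicious cycle closes.*) The clients learn nearly the same function in differently rotated feature spaces. Averaging leaves only the small remainder $sY$. Because $Q(Y)\succ0$, Lemma 2 applies to this remainder, and the next round repeats the same events. The construction needs $C\ge3$ because $SO(1)$ is trivial.

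## V. Global Convergence with Feature Anchors

### A. Two anchored methods

Let $k\ge C$ and fix orthonormal anchors $a_1,\dots,a_C\in\mathbb R^k$. We now allow any number of clients, with any averaging weights $q_i$. Let $L_i$ be the loss on $\mathcal D_i$ and $L=\sum_iq_iL_i$.

*1) Exact calibration:* The classifier starts in the affine space $\{\phi:\phi a_c=v_c\text{ for all }c\}$, and its gradient is projected onto that space. The local objective is $F_i=L_i$.

*2) FedFA with fixed anchors:* Clients run unconstrained gradient flow on

$$F_i=L_i+\mu L_i^{\rm fa}+\nu L^{\rm cal},\qquad L_i^{\rm fa}=\mathbb E_{\mathcal D_i}\|\theta x-a_y\|^2,\qquad L^{\rm cal}=\frac1C\sum_c\ell(\phi a_c,c).$$

For $\nu=1$ this is the small-step limit of the variant in [1] that does not update the anchors.

### B. Convergence analysis

**Theorem 2.** (*Global convergence under arbitrary heterogeneity.* See proof in Appendix F.) *Let $\tau>0$, $T\ge1$ and $B=2\log(e+4C^2T\tau)$. Consider either of two cases.*

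*(a) Exact calibration is used, and some $M_*$ has all margins at least $1$ on every $\mathcal D_i$. In this case set $\mu=0$ and $\nu=1$ below.*

*(b) FedFA with fixed anchors is used, some $\theta_*$ satisfies $\theta_*x=a_y$ on all samples, $\nu\ge1$, and $\mu\nu\ge4CB$.*

*Then, from every initialization,*

$$\frac1T\sum_{r=0}^{T-1}L(M^{(r)})\le\frac{\kappa B^2\,(B^3+\mu+1/\tau)}{T},$$

*where $\kappa$ depends only on $C$, $\nu$, $\|Z^{(0)}\|$, and $\|M_*\|$ or $\|\theta_*\|$.*

Case (a) covers every separable federation, including those of Theorem 1 with the same $\tau$. Case (b) covers, for example, any partition of linearly independent inputs with any labels. The federations of Theorem 1 do not satisfy its hypothesis.

**Observation 2.** (*The virtuous cycle.*) In case (b), the calibration loss bounds how fast the extractor can move away from $\theta_*$. The anchor loss bounds how fast the classifier can move away from an ideal classifier. Each penalty pays for the error of the other layer, which is why the condition involves the product $\mu\nu$.

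## VI. Conclusion and Future Works

The coupling of features and classifiers is enough to make FedAvg fail completely, at any width and arbitrarily near any separable multiclass dataset. Anchoring restores global convergence.

The failure theorem is a worst-case result. Its rare samples are chosen adversarially, and its local time is very large. We make no claim about how often holonomy occurs on natural partitions. The convergence theorem uses a linear extractor and fixed anchors. Deep ReLU extractors, moving anchors, and the shortest local time at which failure can occur remain open.

## Appendix

The letter $\kappa$ denotes positive constants that may change from line to line. No constant depends on the width.

### A. Proof of Lemma 1

The identity $S(G)^\top J+JS(G)=0$ gives $\dot Q=0$, and the product rule gives $\dot M=K_ZG$. Since $\phi^\top\phi\succeq Q$, we have $\lambda_{\min}(\phi\phi^\top)=\lambda_p(\phi^\top\phi)\ge\lambda_p(Q)$.

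Let $X=\theta^\top\theta$, $|M|=(M^\top M)^{1/2}$ and $q=\|Q\|_2$. From $M^\top M=X^2+\theta^\top Q\theta$ we get $X^2-qX\preceq|M|^2\preceq X^2+qX$. Hence

$$|M|^2\preceq(X+\tfrac q2I)^2,\qquad(X-\tfrac q2I)^2\preceq(|M|+\tfrac q2I)^2 .$$

Operator monotonicity of the square root gives $\|X-|M|\|_2\le q$. The same argument applies to $\phi\phi^\top$, which proves (2).

Finally, expanding the derivative gives

$$\tfrac12\tfrac d{dt}\|\tilde Z-Z\|^2=\langle\tilde G-G,\tilde M-M\rangle+\langle\tilde G+G,(\tilde\phi-\phi)(\tilde\theta-\theta)\rangle,$$

which implies (3). ∎

### B. Proof of Lemma 2

**Step 1: the shared samples.** Consider inputs $x$ at which $M_*$ has a unique top class $y$ and a unique runner-up $c$. Put $A(x)=(v_y-v_c)x^\top$. We claim that if $\langle A(x),M\rangle\ge0$ for all such $x$, then $M$ is a nonnegative multiple of $M_*$.

On the open set where $y$ and $c$ are the two leading classes, $(v_y-v_c)^\top Mx$ has weakly the sign of $(v_y-v_c)^\top M_*x$. Since $M_*$ is onto, this set meets the hyperplane on which the latter form vanishes. Therefore $(v_y-v_c)^\top M=t_{yc}(v_y-v_c)^\top M_*$ with $t_{yc}\ge0$. Sum these identities around a triangle of classes. Linear independence shows that the three coefficients agree, so all $t_{yc}$ agree. This proves the claim.

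By compactness of the unit sphere, we can choose finitely many such inputs of unit norm, with matrices $A(x)$ forming a set $\mathcal A$, so that

$$\mathcal C=\{M:\langle A,M\rangle\ge0\text{ for all }A\in\mathcal A\}$$

lies within any prescribed angle of $M_*$. We call these inputs, labeled by $M_*$, the *net samples*.

Let $K_*=K_{M_*/\|M_*\|}$, with extreme eigenvalues $0<\lambda_-\le\lambda_+$. Put $\langle E,E'\rangle_*=\langle E,K_*^{-1}E'\rangle$, with norm $\|\cdot\|_*$, and put $\delta=\lambda_-^{3/2}/(16\lambda_+^{1/2})$. Choose the angle so small that all nonzero $E,E'\in\mathcal C$ have rank $p$ and satisfy

$$\|K_{E/\|E\|}-K_*\|_2\le\tfrac\delta2,\qquad\langle E,M_*\rangle_*\ge\tfrac34\|E\|_*\|M_*\|_*,\qquad\langle K^{-1}E,E'\rangle\ge0\tag{5}$$

for every symmetric $K$ with $\|K-K_*\|_2\le\delta$. By (2),

$$M\in\mathcal C\setminus\{0\}\ \text{ and }\ \|M\|\ge4\|Q\|_2/\delta\quad\Longrightarrow\quad\big\|K_Z/\|M\|-K_*\big\|_2\le\delta.\tag{6}$$

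Scale $M_*$ up until all its margins on $\mathcal D$ and on the net samples are at least $1$. Then shrink each net input until $\langle A,M_*\rangle=1$ for all $A\in\mathcal A$. Neither operation changes $\mathcal C$ or $K_*$. Let $\mathcal D_0$ give mass $1-\varepsilon/2$ to $\mathcal D$ and spread the rest evenly over the net samples.

Let $\mathcal U\subset\mathcal C$ be an open circular cone around $M_*$. Take it so narrow that its members separate $\mathcal D_0$ and keep the runner-up class of every net sample.

**Step 2: the loss decays.** By (1), we have $w\le\langle G,M_*\rangle\le\|G\|\|M_*\|$ and $\|G\|\le\sqrt2\,w$. Finite support gives $\min(L,1)/\kappa\le w\le\min(L,1)$. By (2),

$$-\dot L=\langle G,K_ZG\rangle\ge\varepsilon\|G\|^2\ge\min(L,1)^2/\kappa.\tag{7}$$

Let $t_0$ be the first time at which $L\le(\log2)\min_j\pi_j$. Since the initial loss is at most $\kappa b$, we have $t_0\le\kappa b$. Also $\frac d{dt}\|Z\|^2=4\sum_jw_jm_j\le\kappa$, because $w_j\le e^{-m_j}$. So $\|Z\|^2\le\kappa b$ on $[0,t_0]$.

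Put $\gamma=\log(1/L)$, so that $0<\gamma(t_0)\le\kappa b$. For $t\ge t_0$, every sample has loss at most $\log2$. Consequently

$$m_j\ge\max(0,\gamma-\kappa),\qquad L\le2w,\qquad\tfrac d{dt}e^\gamma\ge1/\kappa.\tag{8}$$

In particular, $M\in\mathcal C$ and $\|M\|\ge(\gamma-\kappa)/\sqrt2$. The error $E=M-\gamma M_*$ satisfies $E+\kappa M_*\in\mathcal C$.

**Step 3: the growth rate.** Use $\gamma$ as the time variable, and set $\hat G=\|M\|\,L\,G/\langle G,K_ZG\rangle$. Then $dM/d\gamma=(K_Z/\|M\|)\hat G$. Whenever $\|M\|\ge4b/\delta$, the bound (6) and the inequality $L\le2\|G\|\|M_*\|$ give

$$\|\hat G\|\le\frac{4\|M_*\|}{\lambda_-},\qquad\Big\|\frac{dM}{d\gamma}-K_*\hat G\Big\|_*\le\frac14\|M_*\|_*.\tag{9}$$

So $M$ has bounded speed outside the ball of radius $4b/\delta$. With (2), this yields $\|M\|+\|Z\|^2\le\kappa(b+\gamma)$ for all $t\ge t_0$. It follows that $\frac d{dt}e^\gamma\le\kappa(b+\gamma)$, and so

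$$(t-t_0)/\kappa\le e^{\gamma(t)}\le e^{\kappa b}+\kappa t\,(b+\gamma(t)).$$

For $\log t\ge\kappa_1b$ with $\kappa_1$ large, this gives $\gamma=\log t+O(\log\log t)$ and the stated bound on $\|Z\|^2$. The bound on $\int w$ follows from $w\le\min(1,e^{-\gamma})$ and (8).

**Step 4: the error becomes bounded.** Since $\langle A_j,M_*\rangle\ge1$ and $w_j\le Le^{-(m_j-\gamma)}$,

$$\langle G,E\rangle\le\sum_jw_j(m_j-\gamma)\le\kappa L\le\kappa\|G\|.$$

Once $\gamma$ exceeds a sufficiently large multiple of $b$, (9) always holds, and then $\langle\hat G,E\rangle\le\kappa$. Applying (5) to $E+\kappa M_*$ gives $\langle E,M_*\rangle_*\ge\frac34\|E\|_*\|M_*\|_*-\kappa$. Therefore

$$\tfrac12\tfrac{d}{d\gamma}\|E\|_*^2\le\langle\hat G,E\rangle-\langle E,M_*\rangle_*+\tfrac14\|E\|_*\|M_*\|_*\le\kappa-\tfrac12\|M_*\|_*\|E\|_*.$$

Thus $\|E\|_*$ decreases at a fixed rate while it exceeds a fixed constant. It starts this phase at $O(b)$, so $\|E\|\le\kappa$ for all $\gamma\ge\kappa b$. Together with Step 3, this proves the lemma. ∎

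### C. Proof of Lemma 3

Here $o(1)$ refers to $\Lambda\to\infty$, uniformly over $Z\in\mathcal S(\alpha\Lambda)$.

Inscribed polygons converge uniformly to a Lipschitz path, and their derivatives converge in $L^1$. We may therefore replace each path by a polygon with $n$ segments while changing its transport by at most $\alpha$. The increments lie in $\mathcal U$ by convexity, and the lengths do not increase.

**Step 1: the rare samples.** Choose times $1=u_0<u_1<\dots<u_n$, common to all clients. For a given client, let $M^\circ(u)=uM_*$ for $u\le1$. On $[u_{l-1},u_l]$, let $M^\circ$ traverse the $l$-th segment with constant velocity $V_l\in\mathcal U$. By making the intervals successively shorter, we arrange that $u\mapsto\langle A,M^\circ(u)\rangle$ is convex for every margin matrix $A$ of $\mathcal D_0$.

For each $l$ and each net sample $(x,y)$ with matrix $A\in\mathcal A$, add the sample $(\rho x,y)$ with mass $e^{-\Lambda\beta}$, where

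$$\rho=\frac1{\langle A,V_l\rangle}\le1,\qquad\beta=u_{l-1}-\rho\langle A,M^\circ(u_{l-1})\rangle .$$

The remaining mass goes to $\mathcal D_0$. This defines $\mathcal D_i$. Set $\tau=e^{\Lambda u_n}$.

If the intervals are short enough, then every $\beta\ge1-\varepsilon/3$ and $u_n\le1+\varepsilon/3$. For large $\Lambda$, the added mass is then less than $\min(e^{-\Lambda/2},\tau^{-1+\varepsilon})$. This gives Theorem 1(i).

For the margin matrices $A_j$ of $\mathcal D_i$, define the *slack*

$$\zeta_j(M,u)=\langle A_j,M\rangle+\beta_j-u,$$

where $\beta_j=0$ for samples of $\mathcal D_0$. A convex function lies above the extension of each of its linear pieces, and the runner-up has the smallest margin. Hence, for all $u\in(0,u_n]$:

- **(S1)** $\zeta_j(M^\circ(u),u)\ge0$ for every $j$.
- **(S2)** Every $A\in\mathcal A$ has a positive multiple $A_j$ with $\zeta_j(M^\circ(u),u)=0$.

**Step 2: the clients initially agree.** Let $t_*=e^{\Lambda u_*}$, with $u_*\in(0,\frac12]$ chosen below, and put $\alpha_0=\min(u_*/\kappa_1,\ \delta u_*/8)$. Let $Z(t)$ and $\tilde Z(t)$ be the flows from $Z$ on $\mathcal D_0$ and on $\mathcal D_i$. Lemma 2 applies to $Z(t)$ at time $t_*$, with $b=\alpha\Lambda$.

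The gradients of the two losses differ everywhere by $O(e^{-\Lambda/2})$. While $\|\tilde M-M\|\le1$, convexity of the loss and (1) give

$$\langle\tilde G-G,\tilde M-M\rangle\le\kappa e^{-\Lambda/2},\qquad\|\tilde G\|+\|G\|\le\kappa(w+e^{-\Lambda/2}),$$

where $w$ is evaluated along $Z(t)$. By (3), Gronwall's inequality and Lemma 2, we get $\|\tilde Z-Z\|^2\le\kappa e^{-\Lambda/2}t_*^{\kappa}$ up to time $t_*$. This $\kappa$ does not depend on the rare samples or on $u_*$.

Choose $u_*$ so that $t_*^\kappa\le e^{\Lambda/4}$. Since $\|Z(t)\|^2=O(\Lambda)$, the condition $\|\tilde M-M\|\le1$ persists, and $\tilde Z(t_*)=Z(t_*)+o(1)$.

**Step 3: the reference curve.** On $[u_*,u_n]$, define $Z^\circ(u)$ by

$$Z^\circ(u_*)=\Lambda^{-1/2}Z(t_*),\qquad\frac{dZ^\circ}{du}=S(G^\circ)Z^\circ,\qquad G^\circ=K_{Z^\circ}^{-1}\frac{dM^\circ}{du}.$$

Then $\|Q(Z^\circ)\|_2\le\alpha$. The difference $M(Z^\circ)-M^\circ$ is constant in $u$, and it is $o(1)$ by Lemma 2. So $M(Z^\circ)\in\mathcal U$, and its norm is at least $u_*/2$ by (S1). By (2) and (6), $Z^\circ$ and $K_{Z^\circ}^{-1}$ stay bounded, and the curve exists on the whole interval.

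By (5) and (6), $G^\circ$ has nonnegative inner product with every member of $\mathcal C$. By Farkas' lemma it is a nonnegative combination of $\mathcal A$, and the coefficients sum to $\langle G^\circ,M_*\rangle$. Using (S2), write $G^\circ=\sum_j\omega_j^\circ A_j$ with bounded $\omega_j^\circ\ge0$ supported on indices of zero slack. The numbers $\zeta_j^\circ=\zeta_j(M(Z^\circ),u)$ then satisfy

$$\zeta_j^\circ\ge-o(1),\qquad\omega_j^\circ\zeta_j^\circ=o(1).\tag{10}$$

The matrix $Z^\circ(1)$ is the same for all clients, and we take it as the $Z^\circ$ of the lemma. The first two bounds of the lemma follow from (2). Also $K_{Z^\circ}=K_{M^\circ}+O(\alpha)+o(1)$ on $[1,u_n]$. Comparison with (4) gives

$$\|Z^\circ(u_n)-\Gamma_iZ^\circ(1)\|\le\kappa\alpha+o(1),\tag{11}$$

where $\kappa$ depends on the paths only through a bound on their lengths.

**Step 4: training follows the reference curve.** Constants in this step may depend on the locations of the rare samples. Put $\hat Z(u)=\Lambda^{-1/2}\tilde Z(e^{\Lambda u})$ and $\Delta=\hat Z-Z^\circ$, so that $\Delta(u_*)=o(1)$.

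Fix a small radius such that, while $\|\Delta\|$ is below it, all margins $\langle A_j,M(\hat Z)\rangle$ are at least $1/\kappa$. We work up to the first exit from this radius. By (1),

$$\frac{d\hat Z}{du}=S\Big(\sum_j\omega_jA_j\Big)\hat Z,\qquad\omega_j=\Lambda\chi_je^{-\Lambda\zeta_j},\qquad\zeta_j=\zeta_j(M(\hat Z),u),$$

with $\chi_j\in[1/\kappa,1]$. Since $\frac d{du}\|\hat Z\|^2\ge\sum_j\omega_j/\kappa$ and $\hat Z$ is bounded, we have $\int\sum_j\omega_j\,du\le\kappa$.

We bound $(\omega_j-\omega_j^\circ)\zeta_j$ in three cases.

- If $\zeta_j<0$, then $\omega_j\ge\Lambda/\kappa\ge\omega_j^\circ$, so it is nonpositive.
- If $0\le\zeta_j\le\Lambda^{-1/2}$, it is at most $\Lambda^{-1/2}\omega_j$.
- If $\zeta_j>\Lambda^{-1/2}$, it is at most $\Lambda\zeta_je^{-\Lambda\zeta_j}=o(1)$.

With (10), the first term on the right of (3) is therefore

$$\sum_j(\omega_j-\omega_j^\circ)(\zeta_j-\zeta_j^\circ)\le o(1)\Big(1+\sum_j\omega_j\Big).$$

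Hence $\frac d{du}\|\Delta\|^2\le(o(1)+\kappa\|\Delta\|^2)(1+\sum_j\omega_j)$. Gronwall's inequality gives $\Delta=o(1)$, so no exit occurs. Since $\hat Z(u_n)=\Lambda^{-1/2}Z_i$, the lemma follows from (11). ∎

### D. Proof of Lemma 4

We use the Chow–Rashevskii theorem [24, Ch. 3]. Suppose that a smooth distribution on a connected manifold generates every tangent space under Lie brackets. Then any two points are joined by a Lipschitz curve tangent to the distribution, and the infimum of the lengths of such curves induces the manifold topology.

**Step 1: rotations are reachable.** For $P\in\mathbb R^{p\times d}$ of rank $p$, put

$$\Pi_P=(PP^\top)^{-1/2}P,\qquad\mathcal L_P^\pm=\{(\xi,\pm\Pi_P^\top\xi):\xi\in\mathbb R^p\},\qquad\mathcal N_P=\{0\}\times\ker P .$$

These three spaces form an orthogonal decomposition of $\mathbb R^{p+d}$. The range of $\Sigma_P$ is $\mathcal L_P^+$, and its $J$-orthogonal complement is $\mathcal L_P^+\oplus\mathcal N_P$. The matrix $S(\Pi_P)$ is the identity on $\mathcal L_P^+$ and zero on $\mathcal N_P$. We drop the subscript when $P=M_*$.

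Let $\mathcal O$ be the component of the identity in $\{g:\ g^\top Jg=J,\ M(gZ_*)\in\mathcal U\}$. Call a curve in $\mathcal O$ *horizontal* if $g'=S(G)g$ for some $G(\sigma)$. The brackets

$$[S(G),S(\tilde G)]=\mathrm{diag}(G\tilde G^\top-\tilde GG^\top,\ G^\top\tilde G-\tilde G^\top G)$$

span $\mathfrak{so}(p)\oplus\mathfrak{so}(d)$, as one sees by taking matrix units. Together with the $S(G)$ they span $\mathfrak{so}(p,d)$, so the theorem applies on $\mathcal O$.

For $R\in SO(p)$ and $R'\in SO(\mathcal N)$, define $g(R,R')$ as follows. It acts on the coordinate $\xi$ by $DRD^{-1}$ on $\mathcal L^+$ and by $(DRD^{-1})^{-\top}$ on $\mathcal L^-$, and it acts by $R'$ on $\mathcal N$. This map preserves $J$ and sends $Z_*$ to $Z_*R$. These maps form a connected set containing the identity, so they lie in $\mathcal O$.

**Step 2: adding growth.** Let $g(\sigma)$, $\sigma\in[0,\bar\sigma]$, be horizontal with $g(0)=I$, and put $P=M(gZ_*)$. If $g$ moves slowly enough, then $2P+P'\in\mathcal U$, so the path $e^{2\sigma}P(\sigma)$ is admissible.

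Since $Q(gZ_*)=0$, Lemma 1 gives $P'=K_PG$ and $g\mathcal L^+=\mathcal L_P^+$. Also $K_P\Pi_P=2P$. So (4) becomes $\Gamma'=S(\Pi_P+G)\Gamma$. Writing $\Gamma=gh$, we get $h'=g^{-1}S(\Pi_P)g\,h$. Because $g$ preserves $J$-orthogonality, this generator maps $\mathcal L^+\oplus\mathcal N$ into $\mathcal L^+$. It is the identity on $\mathcal L^+$. Hence the transport satisfies

$$\Gamma Z_*=e^{\bar\sigma}g(\bar\sigma)Z_*,\qquad\Gamma z\in g(\bar\sigma)(z+\mathcal L^+)\quad\text{for }z\in\mathcal N.\tag{12}$$

**Step 3: cancellation.** A space of dimension at least two splits into planes and at most one three-dimensional block. On each plane take the four rotations $I,I,-I,-I$. On the three-dimensional block take

$$I,\quad\mathrm{diag}(1,-1,-1),\quad\mathrm{diag}(-1,1,-1),\quad\mathrm{diag}(-1,-1,1).$$

Since $p\ge2$ and $\dim\mathcal N\ge2$, this gives $R_i\in SO(p)$ and $R_i'\in SO(\mathcal N)$, $i=1,\dots,4$, with $\sum_iR_i=0$ and $\sum_iR_i'=0$.

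For each $i$, fix a horizontal curve $g$ from $I$ to $g(R_i,R_i')$. Let $\Xi$ be the reflection that equals $-I$ on $\mathcal N$ and $I$ on $\mathcal N^\perp$. The mirror curve $\Xi g\Xi$ is horizontal and has the same endpoints. It stays in $\mathcal O$ because $\mathcal U$ is circular. This gives eight curves.

Let $X_1,\dots,X_4\in\mathfrak{so}(p,d)$, to be chosen below. Extend both curves with index $i$ by a horizontal curve ending at $e^{sX_i}g(R_i,R_i')$, whose length tends to zero with $s$. Traverse the fixed curves slowly on $[0,\bar\sigma-1]$, and the extensions at constant speed on $[\bar\sigma-1,\bar\sigma]$. Step 2 gives eight admissible paths of bounded length. By (12), $\Gamma_iZ_*=e^{\bar\sigma}Z_*R_i+O(s)$ for both paths with index $i$, and

$$\bar\Gamma Z_*=sY+O(s^2),\qquad Y=\frac{e^{\bar\sigma}}4\sum_{i=1}^4X_iZ_*R_i .$$

As $s\to0$, the generators in (4) converge in $L^1$, so the transports converge to those with constant extensions. In that limit, (12) gives $\Gamma_iz=R_i'z+l_i(z)$ for $z\in\mathcal N$, with $l_i(z)\in\mathcal L^+$. The mirror transport $\Xi\Gamma_i\Xi$ sends $z$ to $R_i'z-l_i(z)$. The eight images sum to zero, so $\bar\Gamma|_{\mathcal N}\to0$.

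**Step 4: the remainder.** Since $Z_*$ has full column rank, a matrix $E$ equals $XZ_*$ for some $X\in\mathfrak{so}(p,d)$ whenever $Z_*^\top JE$ is antisymmetric. So for antisymmetric $\Omega_1,\Omega_2$ and any $\Theta\in\mathbb R^{p\times d}$, we may take $X_3=X_4=0$ and

$$X_1Z_*=\begin{pmatrix}D^{-1}\Omega_1+\Pi\Theta^\top\\\Theta^\top\end{pmatrix},\qquad X_2Z_*=\begin{pmatrix}D^{-1}\Omega_2\\0\end{pmatrix}.$$

Up to a positive factor, $Y$ then has extractor $\Theta$ and classifier $\phi_Y=D^{-1}(\Omega_1+\Omega_2R_2)+\Pi\Theta^\top$.

We make $\Omega_1+\Omega_2R_2$ invertible. On each plane, let $\Omega_1$ be a quarter turn and $\Omega_2=0$. On the three-dimensional block, write $E_{ab}=e_ae_b^\top-e_be_a^\top$ and take $\Omega_1=E_{12}+E_{23}+E_{31}$ and $\Omega_2=E_{12}$. The determinant on that block is $-2$.

The map $\Theta\mapsto\phi_Y\Theta$ now has invertible derivative at $0$. It therefore takes a positive multiple of $H$ as its value at arbitrarily small $\Theta$. For small $\Theta$ we also have $\phi_Y^\top\phi_Y-\Theta\Theta^\top\succ0$. This proves the lemma.

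If $p$ is even and $d=p$, then $\mathcal N=0$ and there is no three-dimensional block. Two paths, with rotations $I$ and $-I$ and with $X_2=0$, then suffice. ∎

### E. Proofs of Theorem 1 and Corollary 1

Apply Lemma 3 to the paths of Lemma 4, with $\alpha=2\|Y\|_2^2s^2$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $s\to0$. They are uniform over $Z\in\mathcal S(\alpha\Lambda)$ and over all $\Lambda$ that are large enough in terms of $s$.

Let $U,V,W$ be the components of $Z^\circ$ along $\mathcal L^+,\mathcal L^-,\mathcal N$, in the natural orthonormal coordinates. Lemma 3 gives $UU^\top=2D^2+O(s^2)$, and it shows that $UV^\top$, $UW^\top$ and $WW^\top$ are $O(s^2)$. In particular, $W=O(s)$. Moreover,

$$Q(Z^\circ)=U^\top V+V^\top U-W^\top W=O(s^2).$$

Multiplying on the left by $U$ gives $UU^\top V=O(s^2)$, so $V=O(s^2)$.

The $\mathcal L^+$ part of $Z^\circ$ equals $Z_*\Psi$, where $\Psi=D^{-1}U/\sqrt2$ and $\Psi\Psi^\top=I+O(s^2)$. The mean transport sends the $\mathcal N$ part to $o(s)$ and the $\mathcal L^-$ part to $O(s^2)$. By Lemmas 3 and 4, the local models $Z_i$ and their average $Z^+$ therefore satisfy

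$$Z_i=\sqrt\Lambda\,\big(e^{\bar\sigma}Z_*R_i\Psi+O(s)\big),\qquad Z^+=s\sqrt\Lambda\,\big(Y\Psi+o(1)\big).\tag{13}$$

It follows that

$$M(Z_i)=\Lambda\big(e^{2\bar\sigma}M_*+o(1)\big),\qquad M(Z^+)=s^2\Lambda\big(M(Y)+o(1)\big),$$

$$\|Z^+\|_2^2=\big(\tfrac12+o(1)\big)\alpha\Lambda,\qquad\lambda_p(Q(Z^+))=s^2\Lambda\big(\lambda_{\min}(Q(Y))+o(1)\big).$$

Fix $s$ small, and then $\Lambda$ large. The last two estimates give $Z^+\in\mathcal S(\alpha\Lambda)$, and we also have $\mathcal S(1/\varepsilon)\subset\mathcal S(\alpha\Lambda)$. By induction, (13) holds in every round.

Part (i) is contained in Lemma 3. The matrices $M(Z_i)/\Lambda$ lie in a compact subset of $\mathcal U$, and the samples do not depend on $\Lambda$. So all local margins tend to infinity with $\Lambda$, which gives (ii). The estimate for $M(Z^+)$ gives (iii). If $H=-M_*$, then $M(Z^+)\in-\mathcal U$, so every margin is negative. Part (iv) follows from (13). This proves Theorem 1.

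For Corollary 1, choose $s$ and $\Lambda$ so that all these inequalities, including those defining $\mathcal S(\alpha\Lambda)$, hold with slack. They then survive any perturbation of the local maps that is uniformly small on $\mathcal S(\alpha\Lambda)$. On bounded sets, the gradient field is bounded and Lipschitz, with constants independent of $k$. By Gronwall's inequality, small changes of the masses and Euler discretization with a small step are such perturbations.

In the $\tanh$ network, the weights $\sqrt\iota\,Z(t/\iota)$ follow gradient flow on the original inputs with activation $\tanh(\sqrt\iota z)/\sqrt\iota$. As $\iota\to0$, its logits and its gradient field converge to the linear ones on bounded sets, uniformly in $k$. The same argument applies. ∎

### F. Proof of Theorem 2

In each case we choose $\theta_*$, $\phi_*$ and $\lambda>0$, and set

$$\mathcal V=\tfrac12\|\theta-\theta_*\|^2+\tfrac\lambda2\|\phi-\phi_*\|^2 .$$

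Its initial value will satisfy $\mathcal V_0\le\kappa B^2$. We show that every local flow, while $\mathcal V\le\mathcal V_0+1$, satisfies

$$\dot{\mathcal V}\le-F_i/\kappa+4C^2e^{-B/2},\qquad\|Z\|^2\le\kappa B^3.\tag{14}$$

Let $\Phi=\sum_cv_ca_c^\top$. Then $\Phi\Phi^\top=I_p$ and $(v_y-v_c)^\top\Phi h=(a_y-a_c)^\top h$.

**Case (a).** Take $\phi_*=\Phi$, $\theta_*=B\Phi^\top M_*$ and $\lambda=1/(2\varrho)$, where

$$\varrho^2=\|\theta^{(0)}-\theta_*\|^2+\|\phi^{(0)}-\Phi\|^2+2\le\kappa B^2.$$

On the sublevel set, $\|\theta-\theta_*\|\le\varrho$ and $\|\phi-\Phi\|^2\le2\varrho^3$. Every calibrated $\phi$ satisfies $\phi\theta_*=BM_*$, and $\phi-\Phi$ is tangent to the constraint. Hence

$$\dot{\mathcal V}=(1+\lambda)\langle G,M-BM_*\rangle+\lambda\langle G,\Phi(\theta_*-\theta)\rangle .$$

Convexity bounds the first inner product by $Ce^{-B}-L_i$. Since $\|G\|\le\sqrt2L_i$, the second term is at most $L_i/\sqrt2$. This proves (14).

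**Case (b).** Take the given $\theta_*$, together with $\phi_*=B\Phi$ and $\lambda=2C/\nu$. The objective is convex in each layer separately. Convexity in $\theta$ gives

$$\tfrac12\tfrac d{dt}\|\theta-\theta_*\|^2\le F_i(\phi,\theta_*)-F_i(\phi,\theta)\le CL^{\rm cal}-L_i-\mu L_i^{\rm fa}.\tag{15}$$

For any feature $h$ and any $c\ne y$,

$$(a_y-a_c)^\top h\ge1-\sqrt2\|h-a_y\|\ge\tfrac12-\|h-a_y\|^2 .$$

Therefore $\ell(B\Phi h,y)\le Ce^{-B/2}+B\|h-a_y\|^2$. Convexity in $\phi$ now gives

$$\tfrac12\tfrac d{dt}\|\phi-\phi_*\|^2\le BL_i^{\rm fa}-\nu L^{\rm cal}+(1+\nu)Ce^{-B/2}.\tag{16}$$

Add $\lambda$ times (16) to (15), and use $\mu\nu\ge4CB$ and $\nu\ge1$:

$$\dot{\mathcal V}\le-L_i-\tfrac\mu2L_i^{\rm fa}-CL^{\rm cal}+4C^2e^{-B/2}.$$

On the sublevel set $\|Z\|^2\le\kappa B^2$, so (14) holds.

**From local flows to the global model.** The function $\mathcal V$ is convex, so its value at the global model is at most its average over the local models. Since $4C^2e^{-B/2}T\tau<1$, all local and global iterates remain in the sublevel set for $T$ rounds.

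The gradients with respect to the weights satisfy

$$\|\nabla L_i\|^2\le2\|Z\|^2L_i,\qquad\|\nabla L_i^{\rm fa}\|^2\le4L_i^{\rm fa},\qquad\|\nabla L^{\rm cal}\|^2\le2L^{\rm cal}.$$

Hence $\dot F_i\ge-\beta F_i$ with $\beta=\kappa(B^3+\mu)$. Over the round that starts from $Z^{(r)}$,

$$\int_0^\tau F_i\,dt\ge\frac{1-e^{-\beta\tau}}\beta F_i(Z^{(r)})\ge\frac{L_i(M^{(r)})}{\beta+1/\tau}.$$

Integrate (14), average over the clients, and sum over the rounds. This gives

$$\sum_{r=0}^{T-1}L(M^{(r)})\le\kappa\,(\beta+1/\tau)(\mathcal V_0+1),$$

which is the stated bound. ∎
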